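\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[ruled]{algorithm2e}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\hJ}{\widehat\nabla J}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On the Limits of Experience Replay in Policy Optimization:\\ The Minimax Cost of Stale Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Step-based policy optimization evaluates the current advantage function on transitions collected by older policies. For $K$ iterations and data of age up to $B$, the analysis of Zheng, Xie and Feng bounds the squared gradient norm by about $\sqrt{B/K}$. We determine how far such a guarantee can be improved by any algorithm that uses one exact advantage function per iteration and independently sampled transitions. Suppose that every transition is $B$ iterations old when it arrives. For a fixed batch size and $B\le K^{1-\delta}$, the minimax rate is $\Theta(K^{-2/3}+(B/K)^2)$, with no dependence on the dimension and no logarithmic factors. Age is therefore free up to $B\asymp K^{2/3}$ and costs quadratically beyond that. If occupancy ratios are bounded, the rate is $\Theta(K^{-2/3})$ at every age, and once $B\ge K^{2/3}$ no batch size improves it. In particular, finding an $\epsilon$-stationary policy from a well-covered offline buffer of any size takes $\Theta(\epsilon^{-3})$ policy evaluations, while $O(\epsilon^{-2})$ suffice with fresh data. The lower bounds hold for all randomized algorithms, on finite MDPs with a known policy class and known bounded rewards.
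\end{abstract}

\section{Introduction}

Experience replay (ER) lets an agent learn from transitions that it collected under earlier policies. Experiments identify the age of those policies as a main factor in performance \citep{fedus}. Zheng, Xie and Feng \citep{zxf} studied this effect for step-based policy gradients, which combine stored state--action pairs, per-step likelihood ratios and the exact advantage function of the current policy. For clipped ratios, learning rate $\eta_k\propto k^{-r}$ and data of age at most $B$, they state the bound
\begin{equation}\label{eq:old}
\frac1K\sum_{k=1}^K\E\|\nabla J(\theta_k)\|^2=O\left(\frac1{K^{1-r}}+\frac{B+\log^2K}{K^r}\right).
\end{equation}
The best choice of $r$ gives $\sqrt{B/K}$ up to logarithms. The same staleness term appears in their later work on selective replay \citep{vrer}. One source of it is that a per-step ratio corrects the action distribution and leaves the state distribution out of date. This paper asks how much of the resulting cost belongs to the estimator, and how much is forced by the data.

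The existing literature does not settle this question. Delayed stochastic gradient descent pays an additive $B/K$ \citep{stich}. Off-policy methods can remove the state-distribution bias with an additional model, either of the density ratio \citep{liu} or of the gradient of the critic \citep{tosatto}. Trajectory reuse has been analyzed by covering the parameter space \citep{montenegro}, whereas we seek rates that are uniform in the dimension. Variance reduction finds $\epsilon$-stationary policies from $O(\epsilon^{-3})$ fresh trajectories \citep{xu,paczolay}. The closest lower bounds, of order $\epsilon^{-3}$, concern stochastic gradient oracles \citep{arjevani} and a black-box policy model with hidden states and parameter-dependent rewards \citep{paczolay}. Neither covers a learner that knows the policy class and has an exact critic, and neither involves the age of the data.

We make three contributions.
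\begin{itemize}
\item \textbf{An improved rate.} We give an algorithm with rate $K^{-2/3}+(B/K)^2$ that uses no transition younger than $B$ iterations. Under bounded occupancy ratios the second term disappears.
\item \textbf{Matching lower bounds.} Both terms are necessary. For $B\ge K^{2/3}$, the first is necessary even with bounded occupancy ratios and arbitrarily large batches. Up to a squared logarithm, the second is necessary even if whole episodes are observed.
\item \textbf{A construction of hard MDPs.} We build a bounded periodic objective in which every approximate stationary point, including saddles and minima, encodes a sequence of hidden keys. We realize it as the return of a finite MDP in which only the transition kernel is unknown.
\end{itemize}

Section~\ref{sec:problem} describes the model. Section~\ref{sec:upper} presents the algorithm, and Section~\ref{sec:lower} presents the lower bounds. Each section credits the techniques on which it builds. All proofs are in the appendices, and none relies on \eqref{eq:old}.

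\section{Problem Description}\label{sec:problem}

\noindent\textbf{Notation.} Norms are Euclidean unless marked otherwise, $[N]=\{1,\dots,N\}$, and $u_+=\max\{u,0\}$. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ if also $v\lesssim u$. In upper bounds, $C$ depends only on the discount factor and the constants of the assumptions in force. In lower bounds it is absolute.

\subsection{Markov Decision Process and Policy Gradient}

Consider an MDP with finite state and action sets, reward $r$, initial distribution $\nu$ and discount factor $\gamma\in(0,1)$. The available actions may depend on the state. Policies $\pi_\theta(a|s)>0$ are differentiable in $\theta\in\R^d$. For $x=(s,a)$, define the occupancy measure and the normalized return by
\[
d^\theta(x)=(1-\gamma)\sum_{h\ge1}\gamma^{h-1}\Pr\nolimits_\theta(x_h=x),\qquad J(\theta)=\E_{x\sim d^\theta}[r(x)].
\]
Let $Q^\theta$ and $V^\theta$ be the usual discounted value functions. We call $A^\theta=Q^\theta-V^\theta$ the \emph{critic} at $\theta$. The policy gradient theorem \citep{sutton} states that
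\begin{equation}\label{eq:pg}
\nabla J(\theta)=\E_{x\sim d^\theta}[g(x|\theta)],\qquad g(x|\theta)=A^\theta(x)\nabla\log\pi_\theta(a|s).
\end{equation}

\subsection{Regularity Conditions}

\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{A1} (Regularity) We have $|r|\le U_r$. Each score $\nabla\log\pi_\theta(a|s)$ has norm at most $U_\Theta$ and is $L_\Theta$-Lipschitz in $\theta$.
\item\label{A2} (Coverage) We have $d^\theta(x)\le C_{\rm cov}\,d^{\theta'}(x)$ for all $x,\theta,\theta'$.
\end{enumerate}
Assumption \ref{A1} is the regularity condition of \citep{zxf} and is always in force. Assumption \ref{A2} is used only where stated. The measure $d^\theta$ is stationary for the chain that restarts from $\nu$ with probability $1-\gamma$, and this chain is uniformly ergodic with rate $\gamma$.

Put $\varrho=\log(1/\gamma)/(4U_\Theta)$. We say that a behavior parameter $\beta$ \emph{serves} the pair $(\theta,\theta')$ if both points are within distance $\varrho$ of $\beta$, or if \ref{A2} holds and $\|\theta-\theta'\|\le\varrho$. The next lemma collects standard facts. Part (ii) is the derivative of the performance difference identity \citep{kakade}.

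\begin{lemma}[Regularity]\label{lem:reg}
\begin{enumerate}[label=(\roman*)]
\item The functions $A^\theta(x)$, $\nabla A^\theta(x)$, $g(x|\theta)$ and $\nabla J(\theta)$ are $O(1)$ in norm and $O(1)$-Lipschitz in $\theta$.
\item For all $\theta$ and $\beta$, we have $\nabla J(\theta)=-\E_{x\sim d^\beta}[\nabla A^\theta(x)]$.
\item If $\beta$ serves $(\theta,\theta')$, then $w_\theta=d^\theta/d^\beta$ satisfies $\E_{d^\beta}[w_\theta^2]\lesssim1$ and $\E_{d^\beta}[(w_\theta-w_{\theta'})^2]\lesssim\|\theta-\theta'\|^2$.
\end{enumerate}
\end{lemma}

\subsection{Generic Replay with Aged Data}

\begin{definition}[Replay protocol]\label{def:protocol}
Fix a number of iterations $K$, a batch size $n$ and an age $B\in\{0,\dots,K\}$. Set $\theta_k=0$ for $k\le0$. At iteration $k=1,\dots,K$, the learner
\begin{enumerate}[label=(\arabic*),nosep]
\item chooses $\theta_k\in\R^d$;
\item receives the function $A^{\theta_k}$;
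\item receives $n$ independent transitions $(s,a,r,s')$ with $(s,a)\sim d^{\theta_{k-B}}$.
\end{enumerate}
It then outputs $\widehat\theta\in\R^d$. The learner may randomize, has unlimited memory and computation, and knows everything about the problem except the transition kernel.
\end{definition}

The case $B=K$ is offline learning from the initial policy. Let $\mathcal R(K,n,B)$ be the infimum over learners of the supremum of $\E\|\nabla J(\widehat\theta)\|^2$ over all instances, of any size and dimension, with $\gamma=1/2$ and $U_r=U_\Theta=L_\Theta=1$. Define $\mathcal R_{\rm cov}\le\mathcal R$ by also imposing \ref{A2} with $C_{\rm cov}=9$.

The protocol differs from the setting of \citep{zxf} in two ways. First, transitions are independent draws, while theirs are consecutive steps of a chain. Second, their $B$ is the largest age in the buffer, while ours is the smallest available age. Run on independent samples with one update per iteration, their algorithm is a learner for $B=0$, whatever its buffer size. Their criterion \eqref{eq:old} corresponds to outputting a uniformly random iterate.

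\section{Finite-Time Convergence with Stale Data}\label{sec:upper}

\subsection{Replayed Scores Locate the Gradient}

By \eqref{eq:pg}, the gradient is close to some linear combination of the replayed scores. The coefficients involve unknown density ratios, but the span is known. Inside that span, Lemma~\ref{lem:reg}(ii) lets us measure the gradient by finite differences.

Given $\theta,\theta'$, samples $x_i=(s_i,a_i)$ for $i\in[N]$, and $\zeta>0$, let $(u_l)$ be an orthonormal basis of the span of the $2N$ vectors $\nabla\log\pi_\theta(a_i|s_i)$ and $\nabla\log\pi_{\theta'}(a_i|s_i)$. Define
\begin{equation}\label{eq:est}
\hJ(\vartheta)=\sum_l\left(\frac1N\sum_{i=1}^N\frac{A^\vartheta(x_i)-A^{\vartheta+\zeta u_l}(x_i)}{\zeta}\right)u_l,\qquad\vartheta\in\{\theta,\theta'\}.
\end{equation}
One \emph{call} computes both vectors and uses at most $2(2N+1)\le6N$ critics. Finite differences of off-policy value estimates appear in \citep{huang}, and searching a span of surrogate gradients appears in \citep{guided}. The proof of the next lemma uses Maurey's sampling argument.

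\begin{lemma}[Gradient increments]\label{lem:inc}
Suppose that the samples $x_i\sim d^{\beta_i}$ are independent and that each $\beta_i$ serves $(\theta,\theta')$. Then the error $e(\vartheta)=\hJ(\vartheta)-\nabla J(\vartheta)$ satisfies
\[
\E\|e(\theta)\|^2\lesssim\frac1N+N\zeta^2,\qquad
\E\|e(\theta')-e(\theta)\|^2\lesssim\frac{\|\theta-\theta'\|^2}{N}+N\zeta^2.
\]
\end{lemma}

\subsection{Dyadic Replay}

Algorithm~\ref{alg} takes normalized steps and tracks the gradient through its increments, as SPIDER does \citep{spider}. Our increments are biased, so their errors can add linearly. We therefore arrange them on a binary tree, as in \citep{arora}, with errors that decrease geometrically toward the leaves.

\begin{algorithm}[htb]
\caption{Dyadic Replay}\label{alg}
\textbf{Parameters:} $P=2^p$ is the largest power of two with $P\le K^{1/3}$; $\eta=\varrho/(4P)$; $\zeta=\eta/P^2$; $N_j=\lceil P^{1/2}2^{3j/2}\rceil$. Each epoch has $E=\max\{B,24P^2\}$ iterations, or $E=24P^2$ under \ref{A2}\;
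\textbf{Conventions:} Each critic takes one iteration, and spare iterations submit the current point. Each call takes unused transitions received in the previous epoch, in order of arrival\;
If $K<2E$, output $0$. Otherwise stay at $0$ during epoch $0$\;
\For{epochs $1,\dots,R$, where $R=\lfloor K/E\rfloor-1$}{
Let $\vartheta_0$ be the current point\;
\For{$t=0,\dots,P-1$}{
If $t=0$, set $G_0=\hJ(\vartheta_0)$, from a call on $(\vartheta_0,\vartheta_0)$ with $N_p=P^2$ samples\;
If $t>0$, let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$. Set $G_t=G_{t'}+\hJ(\vartheta_t)-\hJ(\vartheta_{t'})$, from a call on $(\vartheta_{t'},\vartheta_t)$ with $N_j$ samples\;
Move to $\vartheta_{t+1}=\vartheta_t+\eta G_t/\|G_t\|$, staying in place if $G_t=0$\;
}}
\textbf{Output:} Let $\overline G$ be the mean of $\|G_t\|$ over all $RP$ steps. Choose uniformly a step with $\|G_t\|\le2\overline G$, and output its $\vartheta_t$\;
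\end{algorithm}

\begin{theorem}[Convergence]\label{thm:upper}
Under \ref{A1}, for all $K,n\ge1$ and $0\le B\le K$, Algorithm~\ref{alg} satisfies
\[
\E\|\nabla J(\widehat\theta)\|^2\lesssim K^{-2/3}+(B/K)^2.
\]
Under \ref{A1} and \ref{A2}, it satisfies $\E\|\nabla J(\widehat\theta)\|^2\lesssim K^{-2/3}$.
\end{theorem}

\section{Lower Bounds for Experience Replay}\label{sec:lower}

We now show that neither term of Theorem~\ref{thm:upper} can be improved. Appendix~\ref{app:sketch} sketches the argument, and Appendix~\ref{app:main} gives the proofs.

\subsection{Large Batches Cannot Replace Fresh Data}

\begin{theorem}[Lower bound with coverage]\label{thm:cov}
For all $K,n\ge1$ and $0\le B\le K$,
\[
\mathcal R_{\rm cov}(K,n,B)\gtrsim\min\left\{K^{-2/3},\ (B/K)^2+(nK)^{-2/3}\right\}.
\]
\end{theorem}

The hard objective uses the sign-aligned chain of Carmon et al.\ \citep{carmon} as its starting point. Chains of gated blocks also appear in \citep{zhou}. Those works exclude distant solutions by adding unbounded terms, which a bounded return cannot contain. We use a periodic objective, as Hollender and Zampetakis \citep{hz} do in two dimensions. We also use a large state space to hide the connection between consecutive transitions, a device known from offline RL \citep{foster}. The additional difficulty here is that the policy class is public and the critic returns exact real numbers.

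\subsection{The Quadratic Cost of Age Is Necessary}

\begin{theorem}[Lower bound without coverage]\label{thm:age}
For all $n\ge1$ and $1\le B\le K$,
\[
\mathcal R(K,n,B)\gtrsim\left(\frac BK\cdot\frac{\log(2K/B)}{\log(2nK)}\right)^2.
\]
If the learner also receives $Q^{\theta_k}$, and receives $n$ whole episodes in place of $n$ transitions, the minimax risk is still at least a constant times $\big(B/(K\log(2nK))\big)^2$.
\end{theorem}

When $B\le K^{1-\delta}$, we have $\log(2K/B)\ge\delta\log(2K)$. The three theorems therefore combine as follows.

\begin{corollary}[Minimax rates]\label{cor}
Fix $n$ and $\delta\in(0,1)$. With constants depending only on $n$ and $\delta$,
\begin{align*}
\mathcal R(K,n,B)&\asymp K^{-2/3}+(B/K)^2&&\text{for }0\le B\le K^{1-\delta},\\
\mathcal R_{\rm cov}(K,n,B)&\asymp K^{-2/3}&&\text{for }0\le B\le K.
\end{align*}
For $B\ge K^{2/3}$, the second relation holds with absolute constants, uniformly in $n$.
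\end{corollary}

\section{Discussion}

\textbf{(i) The critical age.}
At a fixed batch size, data of age $K^{2/3}$ support the same rate as fresh data. The exponent $1/2$, which is the best that \eqref{eq:old} offers at any age, remains attainable exactly up to ages of order $K^{3/4}$. The age-linear bias of the likelihood-ratio estimator thus overstates the cost of stale data.

\textbf{(ii) Staleness costs policy evaluations.}
With $B=0$ and $n\ge K$, ordinary policy gradient has rate $O(1/K)$ by the standard nonconvex analysis \citep{ghadimi}. It reaches gradient norm $\epsilon$ with $O(\epsilon^{-2})$ critics. From offline data, Corollary~\ref{cor} shows that $\Theta(\epsilon^{-3})$ critics are needed and sufficient under coverage. This gap persists when all occupancy ratios are at most $9$ and the buffer is as large as we like.

\textbf{(iii) Scope.}
The results assume exact critics, as \citep{zxf} does. The finite differences in \eqref{eq:est} amplify critic error, so Algorithm~\ref{alg} shows what is attainable in this model and is not meant as a practical method. The hard instances have dimension and state space growing with the budget, and the proof of Theorem~\ref{thm:cov} relies on the independence of transitions. We do not track the dependence on $\gamma$. For fixed $n$ and $B=K^{1-o(1)}$, our bounds on $\mathcal R$ differ by a factor $O(\log^2K)$. For growing $n$ and $B\ll K^{2/3}$, the exact rate remains open.

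\appendix

\section{Proof Sketch for Theorems~\ref{thm:cov} and~\ref{thm:age}}\label{app:sketch}

The objective is a chain of $T$ links. Link $i$ has a hidden key with entropy of order $m$, and a hint that points toward that key. The hint is switched off until the preceding key has been found. The gradient has norm at least of order $1/T$ until all keys have been found.

A critic gives one linear measurement of the hint, and order $m$ measurements are needed to find the key. Transitions that carry information about the hint start to arrive $B$ iterations after it is switched on. Under coverage, each carries only a bounded amount of information. A link therefore takes about $\min\{m,B+m/n\}$ iterations.

A bounded change of state distribution can move the gradient by order $m^{-1/2}$ in an unknown direction of $\R^m$. We can thus take $m=T^2$, provided that only a bounded number of hints are active at once. Auxiliary clock variables enforce this by selecting the first unsolved link. For $B\ge m$ or fixed $n$, the chain takes order $T^3$ iterations. Without coverage, the hint can be kept in states that old policies almost never visit. Then $m$ is unrestricted, and the chain takes order $TB$ iterations.

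\section{Proof of Preliminary Lemmas and Key Construction}

\subsection{Proof of Lemma~\ref{lem:reg}}

(i) Let $p_\theta$ be the law of a path containing $h$ actions drawn from $\pi_\theta$. Its score has norm at most $hU_\Theta$ and is $hL_\Theta$-Lipschitz. Summing over paths gives
\[
\sum\|\nabla p_\theta\|\le hU_\Theta,\qquad
\sum\|\nabla p_\theta-\nabla p_{\theta'}\|\le(hL_\Theta+h^2U_\Theta^2)\|\theta-\theta'\|.
\]
These bounds are summable against $U_r\gamma^{h-1}$. Hence $Q^\theta$, $V^\theta$ and $J$ are bounded and have bounded Lipschitz gradients. The claims for $A^\theta$ and $g$ follow.

(ii) Write $A^\theta(s,a)=r(s,a)+\gamma\E[V^\theta(s')|s,a]-V^\theta(s)$. Telescoping along a trajectory of $\pi_\beta$ gives $\E_{d^\beta}[A^\theta]=J(\beta)-J(\theta)$. Now differentiate in $\theta$.

(iii) All occupancy measures have the same support. Run $\pi_\beta$ for an independent number $Z$ of steps, where $\Pr(Z=h)=(1-\gamma)\gamma^{h-1}$, and put $W_\theta=\prod_{h\le Z}\pi_\theta(a_h|s_h)/\pi_\beta(a_h|s_h)$. Then $x_Z\sim d^\beta$ and $w_\theta(x)=\E[W_\theta|x_Z=x]$. On the ball of radius $\varrho$ about $\beta$,
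\[
W_\theta\le\gamma^{-Z/4},\qquad\|\nabla W_\theta\|\le ZU_\Theta\gamma^{-Z/4}.
\]
Since $\E[Z^2\gamma^{-Z/2}]<\infty$, Jensen's inequality proves both bounds when $\theta$ and $\theta'$ lie in this ball. Under \ref{A2}, we have $w_\theta\le C_{\rm cov}$ and
\[
\sum_x\frac{(d^\theta(x)-d^{\theta'}(x))^2}{d^\beta(x)}\le C_{\rm cov}\sum_x\frac{(d^\theta(x)-d^{\theta'}(x))^2}{d^\theta(x)}.
\]
The first case, applied with behavior parameter $\theta$, bounds the right side. \qed

\subsection{Proof of Lemma~\ref{lem:inc}}

Let $\Delta=\nabla J(\theta')-\nabla J(\theta)$ and $w^i_\vartheta=d^\vartheta(x_i)/d^{\beta_i}(x_i)$. Define
\[
\Delta_1=\frac1N\sum_i\big(w^i_{\theta'}g(x_i|\theta')-w^i_\theta g(x_i|\theta)\big),\qquad
\Delta_2=\frac1N\sum_i\big(\nabla A^\theta(x_i)-\nabla A^{\theta'}(x_i)\big).
\]
By \eqref{eq:pg} and Lemma~\ref{lem:reg}, each average has independent summands with mean $\Delta$ and second moment $O(\|\theta-\theta'\|^2)$. Both therefore have mean squared error $O(\|\theta-\theta'\|^2/N)$.

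Let $\Pi$ be the orthogonal projection onto the span of the $u_l$. Since $\Pi\Delta_1=\Delta_1$, for every realization of the samples we have
\[
\|\Delta-\Pi\Delta_2\|^2=\|(I-\Pi)(\Delta-\Delta_1)\|^2+\|\Pi(\Delta-\Delta_2)\|^2\le\|\Delta-\Delta_1\|^2+\|\Delta-\Delta_2\|^2.
\]
Each difference quotient in \eqref{eq:est} is within $O(\zeta)$ of $-\ip{\nabla A^\vartheta(x_i)}{u_l}$. Thus $\hJ(\theta')-\hJ(\theta)$ is within $O(\sqrt N\zeta)$ of $\Pi\Delta_2$, which proves the second bound. For the first bound, repeat the argument with $\Delta=\nabla J(\theta)$ and summands $w^i_\theta g(x_i|\theta)$ and $-\nabla A^\theta(x_i)$, whose second moments are $O(1)$. \qed

\subsection{Key Construction: The Hard Objective}\label{app:objective}

Let $T\ge2$, and let $m$ exceed a large absolute constant. The parameter is $\theta=(t_i,y_i)_{i\in[T]}$, with \emph{clocks} $t_i\in\R$ and \emph{blocks} $y_i\in\R^m$. Put $\alpha=\pi/2048$, and fix two smooth functions:
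\begin{itemize}[nosep]
\item $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[1/3,\infty)$;
\item $b$ is even, $2\pi$-periodic and nonincreasing on $[0,\pi]$, equals $1$ on $[0,\alpha]$, and equals $0$ on $[2\alpha,\pi]$.
\end{itemize}

\paragraph{Keys and gates.}
Let $\Phi=\{\pi l/512:0\le l<512\}$. For $c\in\Phi^m$ and $y\in\R^m$, with coordinates written as superscripts, set
\[
\rho_c^+(y)=\frac1m\sum_jb(\sqrt m\,y^j-c^j),\qquad
\rho_c^-(y)=\frac1m\sum_jb(\sqrt m\,y^j-c^j-\pi).
\]
We say that $y$ \emph{hits} $c$ if $\rho^+_c(y)+\rho_c^-(y)\ge3/16$. Lemma~\ref{lem:code} provides a code $\mathcal C\subset\Phi^m$ of exponential size in which each $y$ hits at most seven words and $y=0$ hits none. Define
\[
\chi_c=\Gamma(\rho_c^+)+\Gamma(\rho_c^-),\qquad
\bar\chi_c=\Gamma(\rho_c^+)-\Gamma(\rho_c^-),\qquad
\kappa_c=\Gamma\big(\tfrac43(\rho_c^++\rho_c^-)\big).
\]
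All three vanish in a neighborhood of any point that does not hit $c$. Moreover, $\kappa_c=1$ wherever $\chi_c$ or $\bar\chi_c$ is nonzero.

\paragraph{Hints.}
Define vectors in $\R^{2m}$ by
\[
\psi(y)=\frac1m\big(\cos(\sqrt m\,y^j),\sin(\sqrt m\,y^j)\big)_{j\in[m]},\qquad z^c=(\cos c^j,\sin c^j)_{j\in[m]}.
\]
Independently for each $i$, draw a key $c_i$ uniformly from $\mathcal C$ and put $z_i=z^{c_i}+\xi_i$. The entries of $\xi_i$ are independent of $c_i$ and of each other. Each is $N(0,\sigma^2)$ conditioned on $[-4\sigma,4\sigma]$, where $\sigma=(\sin\alpha)/16$. The noise prevents one exact measurement from identifying a key. We always have $\|z_i\|\le2\sqrt m$, $\|z_i\|_\infty\le2$ and $|\ip{z_i}{\psi}|\le2$.

\paragraph{The chain.}
Let $o(t)=\Gamma(\sin^2t)$ and $\omega_i=(1-o(t_i))\prod_{l<i}o(t_l)$, so that $\sum_i\omega_i\le1$. Write $\chi_i=\chi_{c_i}(y_i)$ and $\chi_0=1$. Define
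\[
F_0(\theta)=\sum_{i=1}^T\Gamma(\omega_i/3)\,\chi_{i-1}\,\ip{z_i}{\psi(y_i)}.
\]
Lemma~\ref{lem:tame} gives $\|\nabla F_0\|\le C_0$ for an absolute constant $C_0$. With $D=4(C_0+1)$, set
\begin{align*}
\Lambda_c(t,y)&=\chi_c(y)\big(4D\sin t+\ip{z^c}{\psi(y)}\big)+(4D+3)\bar\chi_c(y),\\
F(\theta)&=F_0(\theta)+\sum_{i=1}^T\big(D\cos t_i+\Lambda_{c_i}(t_i,y_i)\big).
\end{align*}

\subsection{Key Construction: The Hard MDPs}\label{app:mdp}

We split $F$ into \emph{wires}. A wire $w$ has a public cutoff $\kappa_w(\theta)\in[0,1]$, a public feature $v_w(\theta)\in\R^{2m}$, and a hidden gain $\lambda_w\in\R^{2m}$. In the table, $i\in[T]$, $c\in\mathcal C$, $\mathbf e$ is the first coordinate vector, and $\mu\in(0,1]$ is a small absolute constant.
\begin{center}
\begin{tabular}{llll}
\toprule
wire $w$ & $\kappa_w$ & $v_w/\mu$ & $4\lambda_w$\\
\midrule
hint $(i,c)$ & $\Gamma(\omega_i)\kappa_c(y_{i-1})$ & $\Gamma(\omega_i/3)\chi_c(y_{i-1})\psi(y_i)$ & $z_i\mathbf 1\{c=c_{i-1}\}$\\
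key $(i,c)$ & $\kappa_c(y_i)$ & $\Lambda_c(t_i,y_i)\,\mathbf e$ & $\mathbf e\,\mathbf 1\{c=c_i\}$\\
clock $i$ & $1$ & $D\cos t_i\,\mathbf e$ & $\mathbf e$\\
\bottomrule
\end{tabular}
\end{center}
For $i=1$ there is a single hint wire, in which the factors involving $c$ are replaced by $1$. By construction,
\begin{equation}\label{eq:wires}
v_w(\theta)\ne0\ \Longrightarrow\ \kappa_w(\theta)=1,\qquad\text{and}\qquad\sum_w\ip{\lambda_w}{v_w}=\frac\mu4F.
\end{equation}
Let the group $\W_0$ contain all hint wires, and let the group $\W_i$ contain the key and clock wires of link $i$. By Lemma~\ref{lem:tame}, we can choose $\mu$ so that every group satisfies $\mu\sum_w\kappa_w\le1/2$ and $\sum_w\|v_w\|_1\le1/2$.

The MDP has $\gamma=1/2$ and one disjoint component for each group. It starts in the component of $\W_0$ with probability $1/2$, and in each other component with probability $1/(2T)$.

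The component of a group $\W$ ends in a \emph{readout state} $s=(s_w)_{w\in\W}$, with $s_w\in\{\pm1\}^{2m}$. There the policy chooses $a\in\{\pm1\}$ with probability $\frac12(1+a\sum_w\ip{s_w}{v_w(\theta)})$. The reward is $a$, and the next state is absorbing with a single action. All other rewards are zero. We use two ways of reaching the readout state.

\paragraph{Masked component with scale $\varepsilon$.}
This requires $\varepsilon\|\lambda_w\|\le1/2$ for all $w\in\W$. Let $\phi_w$ be the function that Lemma~\ref{lem:tilt} assigns to $\varepsilon\lambda_w$. The kernel also contains hidden pads $\mathbf k_1,\dots,\mathbf k_M$, drawn independently and uniformly from $\{\pm1\}^\W$, where $M=4(nK)^2$.
\begin{enumerate}[nosep]
\item At the start state, the policy draws $a\in\{\pm1\}^\W$ with probability $2^{-|\W|}(1+\mu\sum_wa_w\kappa_w(\theta))$.
\item The next state is the \emph{tag} $(l,a\odot\mathbf k_l)$, where $l$ is uniform on $[M]$ and $\odot$ is the entrywise product. A tag has one action.
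\item The kernel recovers $a$ from the tag. It draws the rows $s_w$ independently, with densities $1+a_w\phi_w(s_w)$ relative to the uniform law.
\end{enumerate}
Averaging over $a$, the readout state has density
\begin{equation}\label{eq:density}
1+\mu\sum_{w\in\W}\kappa_w(\theta)\phi_w(s_w)\in[1/2,3/2]
\end{equation}
relative to the uniform law. We have $\E[s_w|a]=a_w\varepsilon\lambda_w$ and $\E[a_w]=\mu\kappa_w$. The reward arrives at step three, so by \eqref{eq:wires} the normalized return of the component is
\begin{equation}\label{eq:masked}
\frac{\mu\varepsilon}8\sum_{w\in\W}\ip{\lambda_w}{v_w}.
\end{equation}

\paragraph{Locked component with scale $\varepsilon\le1$, depth $H\ge1$ and steepness $\ell\ge1$.}
The states before the readout are pairs $(h,S)$ with $h\in[H]$ and $S\subseteq\W$. The start state is $(1,\W)$. An action is a subset $a\subseteq\W$, which contains each $w$ independently with probability $\frac12e^{-\ell(1-\kappa_w(\theta))}$. For $h<H$, the next state is $(h+1,S\cap a)$. For $h=H$, it is a readout state with independent entries and
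\[
\E[s_w\mid S,a]=\varepsilon\lambda_w\mathbf 1\{w\in S\cap a\}.
\]
This is possible because $\|\lambda_w\|_\infty\le1/2$. A wire with $v_w\ne0$ survives all $H$ steps with probability $2^{-H}$. The reward arrives at step $H+1$, so the normalized return of the component is
\begin{equation}\label{eq:locked}
\frac{\varepsilon}{2\cdot4^H}\sum_{w\in\W}\ip{\lambda_w}{v_w}.
\end{equation}

\paragraph{Regularity.}
By Lemma~\ref{lem:tame}, the log-policies at readout states and masked start states have gradients and Hessians of norm $O(1)$. In a locked component, each wire contributes a function of $\kappa_w$ whose first two derivatives are at most $\ell$ and $2\ell^2$ in absolute value. The gradient and Hessian of the log-policy there have norms $O(\ell)$ and $O(\ell^2)$.

Take $\ell=1$ if no component is locked. For a large absolute $C$, the policy class $\theta\mapsto\pi_{\theta/(C\ell)}$ then satisfies \ref{A1} with all constants equal to $1$. This rescaling divides $\nabla J$ by $C\ell$. We work in the unscaled coordinates and apply this factor at the end.

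\section{Proofs of Main Theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper}}

If $K<2E$, the claimed bound is at least a positive constant, and Lemma~\ref{lem:reg}(i) suffices. Otherwise $R\ge K/(3E)$.

\emph{Budget.} An epoch has $P2^{-j-1}$ calls at level $j<p$. The number of samples it uses is at most
\[
P^2+\sum_{j<p}P2^{-j-1}N_j\le P^2+P^{3/2}\sum_{j<p}2^{j/2}\le4P^2.
\]
It therefore uses at most $24P^2\le E$ critics, and the previous epoch supplies enough transitions.

\emph{Validity of the calls.} Generate each transition from its behavior parameter and an independent random seed. The algorithm does not read a transition before the call that uses it. The two points of a call and the behavior parameters of its samples thus depend only on seeds used in earlier calls. Conditionally on those seeds, the samples are independent and have the required laws.

If $B\le E$, the samples used in an epoch were generated during the preceding two epochs, or at the initial point when the epoch is the first. The current point moves at most $\varrho/4$ per epoch, and probes move a further $\zeta\le\varrho/4$. Each behavior parameter is therefore within $\varrho$ of both points of the call. Under \ref{A2}, it is enough that these two points are within $\varrho/4$ of each other. In either case Lemma~\ref{lem:inc} applies.

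\emph{Tracking error.} The points of a call at level $j<p$ are at most $2^j\eta$ apart. The root mean squared error of its increment is at most a constant times
\[
\frac{2^j\eta}{\sqrt{N_j}}+\sqrt{N_j}\,\zeta\lesssim2^{j/4}P^{-5/4}.
\]
The error of $G_0$ obeys the same final bound with $j=p$. The vector $G_t$ is $G_0$ plus one increment for each nonzero binary digit of $t$. Hence $e_t=G_t-\nabla J(\vartheta_t)$ satisfies
\[
(\E\|e_t\|^2)^{1/2}\lesssim\sum_{j\le p}2^{j/4}P^{-5/4}\lesssim1/P.
\]

\emph{Ascent.} Smoothness gives $J(\vartheta_{t+1})\ge J(\vartheta_t)+\eta\|G_t\|-\eta\|e_t\|-O(\eta^2)$. Sum this over all $RP$ steps, and use $|J|\le U_r$ and $RP\eta=R\varrho/4$. We obtain
\[
\overline G\lesssim\frac1R+\frac1P+\frac1{RP}\sum\|e_t\|.
\]
At least half of the steps satisfy $\|G_t\|\le2\overline G$. Consequently,
\[
\E\|\nabla J(\widehat\theta)\|^2\le8\,\E\big[\overline G^2\big]+\frac4{RP}\sum\E\|e_t\|^2\lesssim\frac{E^2}{K^2}+\frac1{P^2}.
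\]
Substituting $P\asymp K^{1/3}$ and the two choices of $E$ proves both claims. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}

Let $\delta_0$ be the constant of Lemma~\ref{lem:links}. For a large absolute $C$, and with $K/0=\infty$, take
\[
T=\Big\lceil C\max\big\{K^{1/3},\min\{K/B,(nK)^{1/3}\}\big\}\Big\rceil,\qquad m=T^2,\qquad
q=\big\lfloor\min\{\delta_0m,\,B+\delta_0m/n\}\big\rfloor.
\]
Make every component masked, with scale $1/T$ for $\W_0$ and scale $1$ for the other groups. This is allowed because $\|z_i\|/(4T)\le1/2$. By \eqref{eq:wires} and \eqref{eq:masked},
\begin{equation}\label{eq:JF}
J=\frac{\mu^2}{64T}F.
\end{equation}
Between any two parameters, occupancy ratios are at most $3$ at start states and tags. They are at most $3\cdot3$ at readout pairs, by \eqref{eq:density}, and equal $1$ at absorbing states. Thus \ref{A2} holds with $C_{\rm cov}=9$.

For $C$ large enough,
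\[
(T-1)(q+1)>\frac T2\min\{\delta_0T^2,\,B+\delta_0T^2/n\}\ge K.
\]
Since $K\le T^3$, we also have $T(K+1)e^{-m/100}\le1/4$. By Lemmas~\ref{lem:ideal} and~\ref{lem:links}, with probability at least $1/2$ the last block of $\widehat\theta$ does not hit $c_T$. Lemma~\ref{lem:grad} and \eqref{eq:JF} now give $\E\|\nabla J(\widehat\theta)\|^2\gtrsim T^{-2}$.

This expectation includes the random choice of kernel, and all other data of the instance are fixed. For every learner, some kernel therefore satisfies the same bound. Substituting the value of $T$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:age}}

Let $H\ge1$ be the least integer with $4^H\ge2K/B$. Take
\[
T=4^H\le8K/B,\qquad q=B,\qquad\ell=\frac{\log(8nKT)}H\ge1.
\]
Then $(T-1)(q+1)>K$. Choose $m$ so large that $B\le\delta_0m$ and $T(K+1)e^{-m/100}\le1/8$.

Make the component of $\W_0$ locked, with depth $H$, steepness $\ell$ and scale $\mu/4$. Make the other components masked, with scale $1$. By \eqref{eq:masked} and \eqref{eq:locked}, identity \eqref{eq:JF} holds again. By Lemmas~\ref{lem:ideal} and~\ref{lem:links}, the last block of the output hits $c_T$ with probability at most $1/4+1/8+1/8$. After rescaling, Lemma~\ref{lem:grad} gives risk at least a constant times $(T\ell)^{-2}$. The first claim follows from $\ell\lesssim\log(2nK)/\log(2K/B)$.

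For the second claim, replace each masked component by a locked component with depth $1$ and scale $\mu$. Use steepness $\ell=\log(8nKT)$ in all components. Identity \eqref{eq:JF} is unchanged. The last assertion of Lemma~\ref{lem:ideal} lets us apply Lemma~\ref{lem:links} to the stronger observations. The risk is again at least a constant times $(T\ell)^{-2}$, now with $\ell\lesssim\log(2nK)$. \qed

\section{Proof of Technical Lemmas}

\begin{lemma}[All stationary points are hidden]\label{lem:grad}
If $y_T$ does not hit $c_T$, then $\|\nabla F(\theta)\|\ge(\sin\alpha)/64$.
\end{lemma}

\begin{proof}
We may assume $\|\nabla F(\theta)\|\le1$. Call link $l$ \emph{solved} if $\max\{\rho^+_{c_l}(y_l),\rho^-_{c_l}(y_l)\}\ge1/3$. A solved link has $\chi_l\ge1$. Link $T$ is unsolved. Let $i$ be the first unsolved link.

For every $l$, we have $\partial_{t_l}F=D(4\chi_l\cos t_l-\sin t_l)+\partial_{t_l}F_0$. The choice of $D$ gives
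\[
|4\chi_l\cos t_l-\sin t_l|\le1/4.
\]
For $l<i$, this implies $|\cos t_l|\le5/16$, so $o(t_l)=1$. If $\chi_i<1/16$, it also implies $|\sin t_i|\le1/2$, so $o(t_i)=0$ and $\omega_i=1$. Put $\chi'=\Gamma(\omega_i/3)\chi_{i-1}\ge0$. We conclude that in all cases
\begin{equation}\label{eq:weight}
\chi_i+\chi'\ge1/16.
\end{equation}

Next let $u_j=\sqrt m\,y_i^j-c_i^j$ and $\rho^\pm=\rho^\pm_{c_i}(y_i)$. The coefficient of $\chi_i$ in $F$ is
\[
Y=4D\sin t_i+\ip{z^{c_i}}{\psi(y_i)}+\Gamma(\omega_{i+1}/3)\ip{z_{i+1}}{\psi(y_{i+1})},
\]
where the last term is absent if $i=T$. Thus $|Y|\le4D+3$. Differentiation gives
\begin{align*}
\sqrt m\,\frac{\partial F}{\partial y_i^j}={}&-\chi_i\sin u_j-\chi'(\sin u_j+\epsilon_j)\\
&+(4D+3+Y)\Gamma'(\rho^+)b'(u_j)-(4D+3-Y)\Gamma'(\rho^-)b'(u_j-\pi).
\end{align*}
Here $\epsilon_j$ comes from $\xi_i$ and satisfies $|\epsilon_j|\le4\sqrt2\,\sigma\le\frac12\sin\alpha$.

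The shape of $b$ gives $b'(u)\sin u\le0$ and $b'(u-\pi)\sin u\ge0$. If $|\sin u_j|>\sin\alpha$, each of the four terms is therefore zero or has the sign of $-\sin u_j$. By \eqref{eq:weight}, their sum then has absolute value at least $(\sin\alpha)/32$.

Each $j$ with $|\sin u_j|\le\sin\alpha$ contributes $1/m$ to $\rho^++\rho^-$, which is less than $2/3$. More than $m/3$ coordinates thus have $|\sin u_j|>\sin\alpha$. It follows that $\|\nabla F\|\ge(\sin\alpha)/(32\sqrt3)$.
\end{proof}

\begin{lemma}[What the learner observes]\label{lem:ideal}
Suppose that all locked components have steepness $\ell$ and depth at least $H$. The protocol can be coupled with an ideal experiment, with the same keys and hints, so that the observations differ with probability at most $1/4+nKTe^{-\ell H}$. The second term is absent if no component is locked. The ideal experiment has the following properties.
\begin{enumerate}[label=(P\arabic*),nosep]
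\item\label{P1} The critic at $\theta$ is a public function of $\theta$ and the numbers $\ip{\lambda_w}{v_w(\theta)}$.
\item\label{P2} Given the past and the gains, the law of a sample generated by $\theta$ depends only on $\theta$ and on the gains of wires with $\kappa_w(\theta)\ne0$.
\item\label{P3} If all components are masked, changing the gains changes the probability of any sample by a factor of at most $3$.
\end{enumerate}
If all components are locked, \ref{P1} and \ref{P2} remain true when the critic includes $Q^\theta$ and a sample is a whole episode.
\end{lemma}

\begin{proof}
At a masked start state, $Q^\theta=\gamma^2\varepsilon\sum_wa_w\ip{\lambda_w}{v_w}$. At a locked state $(h,S)$, \eqref{eq:wires} gives
\[
Q^\theta=\gamma^{H_*-h+1}2^{-(H_*-h)}\varepsilon\sum_{w\in S\cap a}\ip{\lambda_w}{v_w},
\]
where $H_*$ is the depth of the component. At readout states $Q^\theta=a$, and at absorbing states $Q^\theta=0$. At all these states, $A^\theta$ is obtained from $Q^\theta$ and the public policy. At tags $A^\theta=0$. This proves \ref{P1} and shows that the critic does not depend on the pads.

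Generate each transition by running a new episode and selecting an independent geometric time. The ideal experiment changes these episodes in two ways.

First, every episode in a masked component uses a new uniform pad. In the real protocol we may draw each pad when it is first used, since the critics do not depend on it. The two experiments can then differ only if a tag index repeats. This has probability at most $(nK)^2/M=1/4$.

Second, an episode generated by $\theta$ in a locked component treats $\lambda_w$ as zero whenever $\kappa_w(\theta)=0$. This matters only if such a wire has nonzero gain and survives the lock. A group has at most $T$ nonzero gains, and such a wire survives with probability at most $e^{-\ell H}$. A union bound over the $nK$ episodes completes the coupling.

Property \ref{P2} now holds for whole episodes in locked components. In an ideal masked episode, the tag is uniform and independent of the start action and the readout state. No single transition contains both the start action and the readout state. The law of a transition therefore depends on the gains only through the factor \eqref{eq:density}. This proves \ref{P2} and \ref{P3}.
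\end{proof}

\begin{lemma}[Exact measurements reveal keys slowly]\label{lem:measure}
Let $(c,z)$ have the law of $(c_i,z_i)$. Suppose that a deterministic procedure makes at most $q\le m$ adaptive linear measurements of $z$, and then outputs a list $\mathcal L$ of at most $L$ codewords. Then
\[
\Pr(c\in\mathcal L)\le\frac{L}{|\mathcal C|}\,e^{m/1000}\left(\frac{4em}{q\sigma^2}\right)^{q/2},
\]
where the last factor is $1$ if $q=0$.
\end{lemma}

\begin{proof}
The case $q=0$ is immediate. Otherwise, by Gram--Schmidt and padding, we may assume that the procedure makes exactly $q$ measurements in orthonormal directions. Let $\mathbf a\in\R^q$ be the vector of answers.

Run the procedure with untruncated Gaussian noise. Given $c$ and the earlier answers, each answer is Gaussian with variance $\sigma^2$. The density of $\mathbf a$ given $c$ is thus at most $(2\pi\sigma^2)^{-q/2}$.

The truncation event has probability at least $(1-10^{-4})^{2m}\ge e^{-m/1000}$. On this event, $\|\mathbf a\|\le\|z\|\le2\sqrt m$. Under the truncated law we therefore have
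\[
\Pr(c\in\mathcal L)\le\frac{e^{m/1000}}{|\mathcal C|}\int_{\|\mathbf a\|\le2\sqrt m}|\mathcal L(\mathbf a)|\,(2\pi\sigma^2)^{-q/2}\,\mathrm d\mathbf a.
\]
The ball has volume at most $(8\pi em/q)^{q/2}$, which gives the claim.
\end{proof}

\begin{lemma}[Links are found one at a time]\label{lem:links}
There is an absolute constant $\delta_0\in(0,1]$ with the following property. Let $q$ be an integer with $0\le q\le\delta_0m$ and $(T-1)(q+1)>K$. Suppose either that $q\le B$, or that all components are masked and $n(q-B)\le\delta_0m$. Then, in the ideal experiment, the last block of $\widehat\theta$ hits $c_T$ with probability at most $T(K+1)e^{-m/100}$.
\end{lemma}

\begin{proof}
Put $\theta_{K+1}=\widehat\theta$. Let $\tau_i$ be the first $k\le K+1$ at which block $i$ of $\theta_k$ hits $c_i$, with $\tau_i=\infty$ if there is none. The origin hits no codeword, so $\tau_i\ge1$. For $i\ge2$, define
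\[
\mathcal E_i=\{\tau_i<\infty,\ \tau_i\le\tau_{i-1}+q\}.
\]
If $\tau_T<\infty$ and no $\mathcal E_i$ occurs, then $\tau_T\ge1+(T-1)(q+1)>K+1$, which is impossible. It suffices to prove $\Pr(\mathcal E_i)\le(K+1)e^{-m/100}$.

Fix $i$, and condition on $(c_l,z_l)$ for all $l\ne i$. The pair $(c_i,z_i)$ enters the gains only through the key wire $(i,c_i)$, the hint wire $(i+1,c_i)$ if $i<T$, and the hint wire $w_*=(i,c_{i-1})$.

\emph{Removing the first two wires.} Set their gains to zero. Their cutoffs and features vanish at every $\theta_k$ with $k<\tau_i$. By \ref{P1} and \ref{P2}, this change does not affect the law of the run up to and including the choice of $\theta_{\tau_i}$. That part of the run determines $\mathcal E_i$, so $\Pr(\mathcal E_i)$ is unchanged.

\emph{Counting observations of $w_*$.} Stop the modified run as soon as it chooses the parameter with index $\min\{K+1,\tau_{i-1}+q\}$. Among earlier parameters, the cutoff of $w_*$ can be nonzero only for $\tau_{i-1}\le k<\tau_{i-1}+q$. By \ref{P1}, the critics thus depend on $z_i$ through at most $q$ linear measurements. Samples generated at iteration $k$ arrive at iteration $k+B$. By \ref{P2}, at most $n(q-B)_+$ of the received samples have a law that depends on $z_i$.

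\emph{Removing these samples.} Generate them as if $\lambda_{w_*}$ were zero. If $q\le B$, there are none. Otherwise, by \ref{P3}, the probability of any event before this change is at most $3^{\delta_0m}$ times its probability after the change.

Now fix the random seeds of the learner and of the samples, which are independent of $(c_i,z_i)$. The stopped run becomes a deterministic procedure that makes at most $q$ adaptive linear measurements of $z_i$. Let $\mathcal L$ consist of all codewords hit by block $i$ of its parameters. Then $|\mathcal L|\le7(K+1)$, and $\mathcal E_i$ implies $c_i\in\mathcal L$. Lemmas~\ref{lem:measure} and~\ref{lem:code} give
\[
\Pr(\mathcal E_i)\le3^{\delta_0m}\left(\frac{4em}{q\sigma^2}\right)^{q/2}e^{m/1000}\,\frac{7(K+1)}{e^{m/64}-7}.
\]
Since $u\log(1/u)\to0$ as $u\to0$, a small absolute $\delta_0$ makes each of the first two factors at most $e^{m/1000}$. Finally, $1/64-3/1000>1/100$, so the required bound holds for all $m$ above an absolute constant.
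\end{proof}

\section{Proof of Auxiliary Lemmas}

\begin{lemma}[The code]\label{lem:code}
There is a set $\mathcal C\subset\Phi^m$ with $|\mathcal C|\ge e^{m/64}-7$ such that every $y\in\R^m$ hits at most seven of its words, and $y=0$ hits none.
\end{lemma}

\begin{proof}
By the Chernoff bound, a uniform word agrees with a fixed word in at least $m/64$ positions with probability at most $(e/8)^{m/64}\le e^{-m/64}$. Greedy selection thus gives at least $e^{m/64}$ words, any two of which agree in fewer than $m/64$ positions.

Fix $y$. Let $S_c$ be the set of $j$ for which $\sqrt m\,y^j-c^j$ is at distance less than $2\alpha$ from $\pi\mathbb Z$. If $y$ hits $c$, then $|S_c|\ge3m/16$. Distinct symbols are at least $4\alpha$ apart modulo $\pi$, so two words $c,c'$ agree on $S_c\cap S_{c'}$. If $y$ hit eight words, the union of their sets would have size at least $8\cdot3m/16-28m/64>m$. Hence $y$ hits at most seven words. Delete the words hit by $0$.
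\end{proof}

Call a finite family of functions $(f_\iota)$ \emph{tame} if $\sum_\iota|\partial_u^kf_\iota(\theta)|$ is bounded by an absolute constant for $k=0,1,2$, all $\theta$ and all unit vectors $u$. A linear combination of a tame family with bounded coefficients has bounded value, gradient and Hessian operator norm.

\begin{lemma}[Uniform smoothness]\label{lem:tame}
The function $F_0$ is tame. In each group of wires, the cutoffs form a tame family, and so do all the coordinates of all the vectors $v_w/\mu$.
\end{lemma}

\begin{proof}
We use three rules. Composing a tame function with a fixed smooth function preserves tameness. If $(f_\iota)$ is tame and the families $(h_{\iota j})_j$ are uniformly tame, then $(f_\iota h_{\iota j})_{\iota,j}$ is tame by the product rule. A family of uniformly tame functions is tame if, near each point, all but a bounded number of them vanish.

For a unit vector $u\in\R^m$, we have $\sum_j|u^j|\le\sqrt m$ and $\sum_j(u^j)^2=1$. Hence the coordinates of $\psi$ form a tame family, and each $\rho_c^\pm$ is tame. By Lemma~\ref{lem:code}, the families $(\kappa_c)$, $(\chi_c)$ and $(\bar\chi_c)$ indexed by $\mathcal C$ are tame.

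Each $\omega_i$ has the form $\prod_lf_l(t_l)$, with $0\le f_l\le1$ and $|f_l''|\lesssim1$. Taylor's inequality for the nonnegative function $1-f_l$ gives $(f_l')^2\lesssim1-f_l$. The squared gradient norm of the product, and the squared Frobenius norm of the off-diagonal part of its Hessian, are therefore at most constant multiples of
\[
\sum_l(1-f_l)\prod_{j\ne l}f_j\le1\qquad\text{and}\qquad\sum_{l<k}(1-f_l)(1-f_k)\prod_{j\ne l,k}f_j\le1.
\]
These sums are the probabilities of exactly one and exactly two failures in independent trials. The diagonal entries of the Hessian are bounded as well, so each $\omega_i$ is tame. At most four indices have $\omega_i\ge1/4$ at any point. Thus $(\Gamma(\omega_i))_i$ and $(\Gamma(\omega_i/3))_i$ are tame families.

The product rule now proves the claims for $F_0$ and $\W_0$, none of which involves $D$. It follows that $D$ is an absolute constant. The family $(\Lambda_c)_{c\in\mathcal C}$ is then tame, which proves the claims for the other groups.
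\end{proof}

\begin{lemma}[Bounded tilts]\label{lem:tilt}
Let $s$ be uniform on $\{\pm1\}^{2m}$. For every $\lambda\in\R^{2m}$ with $\|\lambda\|\le1/2$, there is an odd function $\phi:\{\pm1\}^{2m}\to[-1,1]$ with $\E[\phi(s)s]=\lambda$. We assign to $\lambda$ the unique such function of least Euclidean norm, which is $0$ when $\lambda=0$.
\end{lemma}

\begin{proof}
The vectors $\E[\phi(s)s]$, for odd $\phi$ with $|\phi|\le1$, form a compact convex set. Its support function at a unit vector $u$ is $\E|X|$, where $X=\ip us$. We have $\E X^2=1$ and $\E X^4\le3$, so H\"older's inequality gives $\E|X|\ge1/\sqrt3$. The set therefore contains the ball of radius $1/2$. For each $\lambda$ in this ball, the admissible functions form a nonempty compact convex set, which has a unique element of least norm.
\end{proof}

\end{document}
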